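\documentclass[11pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fin}{\begin{flushright}$\blacksquare$\end{flushright}}

\title{The number of coefficient curves in a signature regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \rule{\linewidth}{0.4pt} \\
In a regression on signatures of $p$-dimensional curves truncated at order $D$, the coefficient is a tensor with $s=1+p+\dots+p^D$ entries. We ask how many curves are needed to write any such tensor as a linear combination of their signatures. Counting parameters suggests about $D$. We prove that the answer is asymptotic to an explicit number $R=s\exp\{-(1+o(1))\sqrt{2\ln s\,\ln\ln s}\}$. With slightly fewer than $R$ curves, their weights and low-order signatures are still generically identifiable. \\
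For weighted averages of signatures the answer is $(1-\ln 2+o(1))\,s$. This is the asymptotically sharp form of Tchakaloff's bound for expected signatures. \\
\rule{\linewidth}{0.4pt}

\section{Introduction}

In the functional linear model, the effect of a curve $X:[0,1]\to\RR^p$ on a response is described by a second curve, the coefficient. Signature regression \citep{fermanian} replaces $X$ by the vector $\cS^D(X)$ of its iterated integrals of order at most $D$. The coefficient then becomes a tensor $\gamma$ with $s=1+p+\dots+p^D$ entries. For lattice data, \cite{frevent} introduced the autoregressive version
\begin{equation}\label{eq:model}
Y_i=\rho\sum_{j=1}^N v_{ij,N}Y_j+\langle \cS^D(X_i),\gamma\rangle+\varepsilon_i,\qquad i=1,\dots,N.
\end{equation}

One simulation design of that paper (Section 3.1, Model 2) brings the coefficient curve back, by taking $\gamma=\cS^D(\theta)$ for a curve $\theta$. We are interested in how far this design is from the general model. For which $r$ can every coefficient be written as
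\begin{equation}\label{eq:sum}
\gamma=c_1\cS^D(\theta_1)+\dots+c_r\cS^D(\theta_r)\,?
\end{equation}
Signatures span $\RR^s$, so $s$ curves are enough. A truncated signature has about $s/D$ free coordinates, so one might expect about $D$ curves to be enough. We show that, for fixed $p\ge2$ and $D\to\infty$, the number required is
$$
s\,\exp\left\{-(1+o(1))\sqrt{2\ln s\,\ln\ln s}\right\},
$$
and we give an explicit asymptotic equivalent. If $\gamma$ is a weighted average of signatures and (\ref{eq:sum}) must also be one, the number required in the worst case is $(1-\ln 2+o(1))s\approx0.307\,s$. Both answers come from counting the words that have no long Lyndon factor, which are the analogue of integers with no large prime factor. \\

The first question concerns rank with respect to the variety of signatures. \cite{afs} introduced varieties of signature tensors and considered mixtures of Brownian motions, and \cite{galuppi} parametrized these varieties by weighted monomials. \cite{gs} studied the ordinary tensor rank of a signature, which is a different notion. \cite{roshan} studied the related interpolation problem in weighted projective spaces, mainly planes. For invariant varieties in an irreducible representation, \cite{bc} proved that the generic rank exceeds the parameter count by at most the dimension of the variety. Irreducibility fails here, and the resulting window, from about $D$ to about $s/D$, would not locate the answer. We extend their argument to reducible representations and apply it to a projection of much smaller dimension. The maximal rank is always at most twice the generic rank \citep{bt}. \cite{bm} removed this factor two for three-way tensors by using regular decompositions of zero, and we use that device too. \\

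The second question underlies cubature on Wiener space and the recombination of measures on paths. The standard bound there is Tchakaloff's, namely the number of signature coefficients to be matched \citep{lv,ll,arcane}. For ordinary polynomials of fixed degree in many variables, that bound is asymptotically sharp \citep{dk}. To our knowledge, neither question had been answered for signatures. \\

Section \ref{sec:2} introduces the model and states the results. Section \ref{sec:finite} evaluates the bounds at practical truncation orders, and Section \ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{The signature model with several coefficient curves}\label{sec:2}

\subsection{Signatures and Lyndon coordinates}

Throughout, $p\ge2$ and $D\ge2$. A curve is a continuous map $\theta:[0,1]\to\RR^p$ of bounded variation. We write $s_p(d)=1+p+\dots+p^d$, $s_p(-1)=0$ and $s=s_p(D)$. Asymptotic statements refer to $D\to\infty$ with $p$ fixed.

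\begin{definition}(Truncated signature)\\
For a word $w=(i_1,\dots,i_d)$ with letters in $\{1,\dots,p\}$, let
$$
\cS_w(\theta)=\int_{0<t_1<\dots<t_d<1}\mathrm{d}\theta^{(i_1)}(t_1)\cdots\mathrm{d}\theta^{(i_d)}(t_d),
$$
with value 1 for the empty word. The truncated signature is $\cS^D(\theta)=(\cS_w(\theta))_{|w|\le D}\in\RR^s$.
\end{definition}

\begin{definition}(Lyndon coordinates)\\
A Lyndon word is a nonempty word that is strictly smaller, lexicographically, than each of its nontrivial rotations. Let $w_1,\dots,w_q$ be the Lyndon words of length at most $D$, listed so that their lengths $d_1,\dots,d_q$ are nondecreasing. The Lyndon coordinates of $\theta$ are $x(\theta)=(\cS_{w_1}(\theta),\dots,\cS_{w_q}(\theta))$.
\end{definition}

The number $n_d$ of Lyndon words of length $d$ satisfies $\sum_{e\mid d}e\,n_e=p^d$. Hence
\begin{equation}\label{eq:nd}
\frac{p^d}{2d}\le n_d\le\frac{p^d}{d},\qquad n_d=\frac{p^d}{d}\left(1+O(p^{-d/2})\right).
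\end{equation}
We give the variable $x_j$ the degree $d_j$, and degrees of polynomials in $x_1,\dots,x_q$ are always weighted in this way. Let $\cP$ be the space of real polynomials of degree at most $D$. We use two classical facts.
\begin{itemize}
\item[(F1)] For $d\le D$ there are $p^d$ monomials of degree $d$. Their span has a basis $(f_w)_{|w|=d}$ such that $\cS_w(\theta)=f_w(x(\theta))$ for all $\theta$. This is the shuffle identity combined with the theorem of \cite{radford}; see \citet[Chapter 6]{reutenauer}.
\item[(F2)] Every point of $\RR^q$ equals $x(\theta)$ for some piecewise linear $\theta$. This is the Chen--Chow theorem; see \citet[Chapter 7]{fv} and \cite{afs}.
\end{itemize}
We identify $\gamma\in\RR^s$ with the linear form $f_w\mapsto\gamma_w$ on $\cP$. Truncated signatures are then exactly the evaluations $\delta_z:f\mapsto f(z)$, $z\in\RR^q$. By (F1), the number of monomials of $\cP$ divisible by a given monomial of degree $d\le D$ is
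\begin{equation}\label{eq:div}
s_p(D-d)\le p^{-d}s.
\end{equation}

\subsection{Model}

We consider Model (\ref{eq:model}) with $\gamma$ restricted to
$$
\Gamma_r=\left\{\sum_{i=1}^r c_i\cS^D(\theta_i)\ :\ c_1,\dots,c_r\in\RR,\ \theta_1,\dots,\theta_r\text{ curves}\right\}.
$$
The intercept is the entry of $\gamma$ indexed by the empty word. Under the rank conditions of \citet[Assumptions I]{frevent}, the distribution of the responses determines $\gamma$. Comparing the restricted model with the full one then amounts to comparing $\Gamma_r$ with $\RR^s$, whatever the spatial weights.

\subsubsection{Real weights}

\paragraph{The threshold} \mbox{} \\
For $0\le\ell\le D$, let $\cP_\ell$ consist of the elements of $\cP$ that involve only variables of degree at most $\ell$. Set
\begin{equation}\label{eq:M}
M_\ell=\dim\cP_\ell=[z^D]\ \frac1{1-z}\prod_{d=1}^{\ell}(1-z^d)^{-n_d},\qquad k_\ell=1+n_1+\dots+n_\ell,
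\end{equation}
where $[z^D]$ extracts the coefficient of $z^D$. Restricted to $\cP_\ell$, (\ref{eq:sum}) is a system of $M_\ell$ equations to which each curve contributes only $k_\ell$ unknowns. This leads us to define
$$
R=\max_{1\le\ell\le D}\frac{M_\ell}{k_\ell},
$$
and we let $\ell^*$ be any maximizer. For $\mu\ge1$, let $L(\mu)$ be the smallest $\ell\ge1$ with $s_p(D-\ell-1)\le\mu$. If $\ell=L(\mu)\ge2$, then $\mu<p^{-\ell}s$ by (\ref{eq:div}). Since $k_\ell\le2p^\ell$, we get
\begin{equation}\label{eq:k}
k_{L(\mu)}\le\max(k_1,\,2s/\mu),\qquad k_1\le k_{\ell^*}\le s/R .
\end{equation}

\paragraph{Results} \mbox{} \\
Let $r_0$ be the smallest $r$ for which $\Gamma_r$ has nonempty interior, and $r_{\max}$ the smallest $r$ for which $\Gamma_r=\RR^s$.

\begin{theorem}\label{th1}
For all $p,D\ge2$:
\begin{itemize}
\item[(i)] If $r<R$, then $\Gamma_r$ has Lebesgue measure zero.
\item[(ii)] We have $R\le r_0\le\lfloor R\rfloor+k_{L(R)}-1\le R+2s/R$.
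\item[(iii)] Suppose that $1\le r\le R-k_{\ell^*}$ and $2\ell^*\le D$. Then, for almost every value of $(c_i,x(\theta_i))_{i\le r}$, the tensor (\ref{eq:sum}) determines the $r$ pairs $(c_i,\cS^{\ell^*}(\theta_i))$ up to their order.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th2}
As $D\to\infty$,
\begin{equation}\label{eq:R}
R=s\,\exp\left\{-(1+o(1))\sqrt{2\ln s\,\ln\ln s}\right\},\qquad \ell^*\sim\sqrt{\frac{D\ln D}{2\ln p}},
\end{equation}
and
\begin{equation}\label{eq:max}
R\le r_{\max}\le\left(1+O\left(\sqrt{\frac{\ln D}{D}}\right)\right)R .
\end{equation}
\end{theorem}

\begin{remark}
By (\ref{eq:R}), the condition $2\ell^*\le D$ holds for large $D$, and $s/R=s^{o(1)}$. The model therefore passes from the identifiability in (iii) to full dimension within a window of $s^{o(1)}$ curves, located at $R=s^{1-o(1)}$.
\end{remark}

\begin{remark}
The order $\ell^*$ in (iii) cannot be replaced by $D$, even for $r=2$. A variable $x_j$ of degree $D$ occurs in no other monomial of $\cP$, so it enters $\gamma$ only through $\sum_i c_ix_j(\theta_i)$; compare \citet[Proposition 26]{galuppi}.
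\end{remark}

\begin{remark}\label{rem:time}
In practice, time is added as a coordinate. Suppose that the $p^{\text{th}}$ coordinate of all covariates and coefficient curves is $t$. Their signatures then span a subspace of dimension $p^D$; see \cite{bja} for this redundancy. Theorems \ref{th1} and \ref{th2} hold in that subspace, with $n_1$ replaced by $p-1$ and $s_p(d)$ by $p^d$ for $d\ge0$ (Appendix \ref{app:time}).
\end{remark}

\subsubsection{Positive weights}

With nonnegative row normalized weights, the spatial lag $\sum_jv_{ij,N}\cS^D(X_j)$ is a convex combination of truncated signatures. So is any expected truncated signature, because the mean of an integrable random vector lies in the convex hull of its range. Let $r_+$ be the smallest $r$ such that every convex combination of truncated signatures is a convex combination of at most $r$ truncated signatures. The new curves need not be among the old ones. Tchakaloff's bound is $r_+\le s$.

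\begin{theorem}\label{th3}
For all $p,D\ge2$ we have $r_+\le M_{\lfloor D/2\rfloor}$. As $D\to\infty$,
$$
r_+=\left(1-\ln2+O\left(\frac{\ln D}{D}\right)\right)s .
$$
\end{theorem}

\begin{remark}
The constant does not depend on $p$. The upper bound applies to any law on the set of truncated signatures that has a finite mean, including that of Stratonovich Brownian motion. The lower bound concerns the worst law, and a particular law may need far fewer curves.
\end{remark}

\section{Finite order properties}\label{sec:finite}

\cite{frevent} allows at most $10^4$ signature coefficients. Table \ref{tab} evaluates our bounds for three dimensions $p$, at the largest order compatible with this limit. All entries follow from (\ref{eq:M}), and no simulation is involved.

For instance, when $p=2$ and $D=12$, the ratios $M_\ell/k_\ell$ for $\ell=1,\dots,7$ are
$$
\frac{91}{3},\quad\frac{252}{4},\quad\frac{709}{6},\quad\frac{1439}{9},\quad\frac{2594}{15},\quad\frac{3701}{24},\quad\frac{4835}{42},
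$$
and the remaining ones are at most $8191/72$. Since (\ref{eq:max}) is asymptotic, the table uses the bound $r_{\max}\le2r_0$ of \cite{bt}. It holds because $\Gamma_{2r_0}=\Gamma_{r_0}-\Gamma_{r_0}$ is a cone containing a neighborhood of zero.

\begin{table}[h]
\centering
\begin{tabular}{cccccccccc}
\hline
$p$ & $D$ & $s$ & $\lceil s/k_D\rceil$ & $\ell^*$ & $R$ & Identifiable & $r_0$ & $r_{\max}$ & $r_+$\\
\hline
2 & 12 & 8191 & 11 & 5 & $2594/15$ & $r\le157$ & 173--186 & $\le372$ & $\le3701$\\
3 & 8 & 9841 & 8 & 3 & $2330/15$ & $r\le140$ & 156--169 & $\le338$ & $\le4355$\\
6 & 5 & 9331 & 5 & 2 & $2562/22$ & $r\le94$ & 117--137 & $\le274$ & $\le2562$\\
\hline
\end{tabular}
\caption{Bounds on the number of curves. The column $\lceil s/k_D\rceil$ is the number suggested by counting all parameters. Identifiability is meant as in Theorem \ref{th1}(iii).}
\label{tab}
\end{table}

Already at these orders, counting all parameters underestimates $r_0$ by a factor of more than 15. Yet fewer than 400 curves represent every coefficient.

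\section{Discussion}\label{sec:disc}

We have determined, up to a factor $1+o(1)$, how many coefficient curves the general signature model requires, with real weights and with positive weights. The naive count fails because most Lyndon coordinates of a curve have a high degree and occur in very few equations. The bottleneck is at the much lower order $\ell^*$. \\

Our results concern representation and identification. They do not reduce the statistical dimension of the full model, and they give no efficient algorithm for fitting the curves. The exact value of $r_0$ within the window of Theorem \ref{th1} remains open. So does the analogue of Theorem \ref{th3} for time-augmented curves, whose Lyndon coordinates obey inequalities.

\appendix

\bigskip
\noindent For $0\le j\le q$, let $\Psi_j$ be the number of monomials of $\cP$ that involve only $x_1,\dots,x_j$.

\begin{lemma}\label{lem1}
At most $\Psi_j$ monomials of $\cP$ can be formed from any given $j$ variables, and $\Psi_j\le R(j+1)$.
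\end{lemma}

\section{Proof of Lemma \ref{lem1}}

Replacing the given variables, in order, by $x_1,\dots,x_j$ does not increase degrees. This proves the first claim.

The second claim holds at $j=k_\ell-1$ for $1\le\ell\le D$, where $\Psi_j=M_\ell$. It holds at $j=k_0-1=0$ because $R\ge M_1/k_1\ge1$. If $d_j=\ell$, then $\Psi_j-\Psi_{j-1}$ counts the monomials in $x_1,\dots,x_j$ of degree at most $D-\ell$, a number that is nondecreasing in $j$. Hence $\Psi_j-R(j+1)$ is convex for $k_{\ell-1}-1\le j\le k_\ell-1$. It is nonpositive at both ends of this range, and so throughout.
\fin

Let $G$ be the group of the maps of $\RR^q$ of the form
$$
g(x)=\big(a_1x_1+b_1,\ a_2x_2+b_2(x_1),\ \dots,\ a_qx_q+b_q(x_1)\big),
$$
where all $a_j\neq0$, $b_1\in\RR$, and $b_j$ is a polynomial of degree at most $d_j$ for $j\ge2$. It acts on each $\cP_\ell$ by $g\cdot f=f\circ g^{-1}$.

A property holds for \emph{generic} $\mathbf g=(g_1,\dots,g_t)\in G^t$ if it holds outside the zero set of a nonzero polynomial in the parameters of the $g_i$. The action and the group operations are rational in these parameters. Thus ranks take their maximal value generically, and translation in $G$ preserves genericity.

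The next lemma extends the stationarity argument of \cite{adl}, \cite{nen} and \citet[Lemma 3.2]{bc} to reducible representations. The exchange step (\ref{eq:exchange}) is theirs.

\begin{lemma}\label{lem2}
Let $K\subset\cP_\ell$ be a subspace of codimension $k\ge1$, and write $\kappa(U)=\dim U-\dim(U\cap K)$. Suppose that
\begin{equation}\label{eq:slope}
\dim U\le\mu\,\kappa(U)\quad\text{for every $G$-invariant subspace }U\subset\cP_\ell .
\end{equation}
Let $h(t)$ be the codimension in $\cP_\ell$ of $W(\mathbf g)=g_1K\cap\dots\cap g_tK$ for generic $\mathbf g\in G^t$, with $h(0)=0$.
\begin{itemize}
\item[(a)] If $t\ge\lfloor\mu\rfloor+k-1$, then $h(t)=M_\ell$.
\item[(b)] If $M_\ell=\mu k$ and $1\le r\le\mu-k+1$, then $h(r)=rk$.
\end{itemize}
\end{lemma}

\section{Proof of Lemma \ref{lem2}}

Taking $U=\cP_\ell$ shows that $\mu\ge1$. Put $\Delta_t=h(t)-h(t-1)$. Translating by $g_{t+1}^{-1}$ gives
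$$
\Delta_{t+1}=\dim\big((W(\mathbf g)+K)/K\big)\quad\text{for generic }\mathbf g\in G^t .
$$
In particular $k=\Delta_1\ge\Delta_2\ge\dots\ge0$. \\

\underline{Two equal increments}: we show that if $\Delta_{t+1}=\Delta_{t+2}=\Delta$, then some invariant subspace $U$ satisfies
\begin{equation}\label{eq:U}
\kappa(U)=\Delta,\qquad\dim U=t\Delta+M_\ell-h(t).
\end{equation}
For $t=0$ take $U=\cP_\ell$. Let $t\ge1$. Nested spaces of equal dimension coincide, so for generic $g_1,\dots,g_{t+1}$,
\begin{equation}\label{eq:exchange}
W(g_1,\dots,g_t)+K=W(g_1,\dots,g_{t+1})+K=W(g_2,\dots,g_{t+1})+K .
\end{equation}
Repeating this $t$ times gives $W(\mathbf g)+K=W(\mathbf g')+K$ for generic $(\mathbf g,\mathbf g')\in G^{2t}$. Thus there is a fixed subspace $H$ with $W(\mathbf g)+K=H$ for generic $\mathbf g\in G^t$.

The subspace $U=\bigcap_{g\in G}gH$ is invariant, and it is the intersection of finitely many of the $gH$. For each fixed $g$ we have $W(\mathbf g)=gW(g^{-1}\mathbf g)\subset gH$ for generic $\mathbf g$. Hence $W(\mathbf g)\subset U\subset H$ for generic $\mathbf g$. It follows that $U+K=H$ and $\kappa(U)=\Delta$.

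For generic $g_1,\dots,g_{t+1}$, consider the map
$$
U\longrightarrow\bigoplus_{i=1}^{t+1}U/(U\cap g_iK).
$$
Each summand has dimension $\Delta$ by invariance. The subspace $\bigcap_{j\ne i}g_jK$ lies in $U$. Its image has dimension $\Delta_{t+1}=\Delta$ in the $i^{\text{th}}$ summand and is zero in the others. The map is therefore onto. Dropping the last summand leaves a surjection with kernel $W(g_1,\dots,g_t)$, which proves (\ref{eq:U}). \\

\underline{Part (a)}: in (\ref{eq:U}) we have $M_\ell-h(t)\ge h(t+2)-h(t)=2\Delta$. So (\ref{eq:slope}) gives $(t+2)\Delta\le\mu\Delta$, and $\Delta>0$ forces $t+2\le\lfloor\mu\rfloor$. From the index $\lfloor\mu\rfloor$ on, the increments thus decrease strictly until they vanish, and $\Delta_{\lfloor\mu\rfloor+k}=0$. For $t\ge\lfloor\mu\rfloor+k-1$, apply (\ref{eq:U}) with $\Delta=0$. Then $U=0$ by (\ref{eq:slope}), and $h(t)=M_\ell$. \\

\underline{Part (b)}: suppose that $\Delta_r<k$. The $k+1$ integers $\Delta_r\ge\dots\ge\Delta_{r+k}$ lie in $[0,k-1]$. Hence $\Delta_{t+1}=\Delta_{t+2}=\Delta<k$ for some $t\le r+k-2<\mu$. By (\ref{eq:slope}) and (\ref{eq:U}),
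$$
\mu(k-\Delta)\le M_\ell-\dim U=h(t)-t\Delta\le t(k-\Delta),
$$
a contradiction. So $\Delta_1=\dots=\Delta_r=k$.
\fin

A polynomial is \emph{singular} on a set if it vanishes there together with its gradient. Let $R'=\max_{1\le j\le q}\Psi_j/j$, so that $R\le R'\le s$. Let $E\ge1$ be the largest integer with $s_p(E-1)\le R'$.

\begin{lemma}\label{lem3}
Consider either of the following cases:
\begin{itemize}
\item[1.] $Z=\{0\}$ and $\mu=R$;
\item[2.] $Z=\RR\times\{0\}^{q-1}$ and $\mu=R'/E$.
\end{itemize}
For $1\le\ell\le D$, let $K$ be the space of the elements of $\cP_\ell$ that are singular on $Z$. Its codimension $k$ equals $k_\ell$ in Case 1 and is at most $(D+1)k_\ell$ in Case 2. In both cases (\ref{eq:slope}) holds.

Moreover, if $\ell=L(\mu)$, $t\ge\lfloor\mu\rfloor+k-1$ and $\mathbf g\in G^t$ is generic, then no nonzero element of $\cP$ is singular on $g_1(Z)\cup\dots\cup g_t(Z)$.
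\end{lemma}

\section{Proof of Lemma \ref{lem3}}

Let $U\ne0$ be invariant. The diagonal maps in $G$ act on distinct monomials by distinct characters, so $U$ is spanned by monomials. Since $G$ contains the translations, $U$ contains every divisor of each of its monomials. \\

\underline{Case 1}: $K$ is spanned by the monomials other than $1$ and the variables, so $k=k_\ell$. If $j$ variables occur in $U$, then $\kappa(U)=j+1$, and $\dim U\le R(j+1)$ by Lemma \ref{lem1}. \\

\underline{Case 2}: $K$ is spanned by the monomials other than $x_1^e$ and $x_jx_1^e$ ($e\ge0$, $j\ge2$), which gives the bound on $k$. Let $\kappa_1$ count the monomials $x_1^e$ in $U$, and for $j\ge2$ let $\kappa_j$ count the monomials $x_jx_1^e$ in $U$. Then $\kappa(U)=\sum_j\kappa_j$.

Take a monomial $\prod_jx_j^{\alpha_j}\in U$ of degree $d$. The substitution $x_1\mapsto1+x_1$, $x_j\mapsto x_j+(1+x_1)^{d_j}$ for $j\ge2$, belongs to $G$. It turns this monomial into
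$$
(1+x_1)^d+\sum_{j\ge2,\ \alpha_j>0}\alpha_jx_j(1+x_1)^{d-d_j}+(\text{an element of }K).
$$
Every monomial of this polynomial belongs to $U$. Hence $d\le\kappa_1-1$, and $d-d_j\le\kappa_j-1$ whenever $j\ge2$ and $\alpha_j>0$. It follows that $\dim U\le s_p(\kappa_1-1)$ and that, for $j\ge2$, at most $s_p(\kappa_j-1)$ monomials of $U$ are divisible by $x_j$.

The ratio $s_p(e-1)/e$ is nondecreasing in $e\ge1$. Thus $\mu\ge1$, and $s_p(e-1)\le\mu e$ for $0\le e\le E$. If $\kappa_1\le E$, this gives (\ref{eq:slope}). Otherwise the set $J=\{j:\kappa_j>E\}$ contains 1. Separating the monomials that involve only variables indexed by $J$, we obtain
$$
\dim U\le\Psi_{|J|}+\sum_{j\notin J}s_p(\kappa_j-1)\le\mu E|J|+\mu\sum_{j\notin J}\kappa_j\le\mu\,\kappa(U).
$$

\underline{From $\cP_\ell$ to $\cP$}: let $f\in\cP$ be singular on $\bigcup_ig_i(Z)$, and let $d_j>\ell=L(\mu)$. The derivative $\partial f/\partial x_j$ belongs to the space of polynomials of degree at most $D-\ell-1$, whose dimension is $s_p(D-\ell-1)\le\lfloor\mu\rfloor\le t$. No nonzero element of this space vanishes at the $t$ generic points $g_i(0)$. Hence $\partial f/\partial x_j=0$ for all such $j$, that is, $f\in\cP_\ell$. Then $f\in W(\mathbf g)$, which is zero by Lemma \ref{lem2}(a).
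\fin

\section{Proof of Theorem \ref{th1}}

By (F1) and (F2), $\Gamma_r$ is the image of the polynomial map
$$
F_r:(\RR\times\RR^q)^r\to\cP^*,\qquad F_r\big((c_i,z_i)_{i\le r}\big)=\sum_{i=1}^rc_i\delta_{z_i}.
$$
Differentiating gives Terracini's lemma: when all $c_i\ne0$,
\begin{equation}\label{eq:terr}
f\in\cP\text{ annihilates the image of }\mathrm dF_r\iff f\text{ is singular on }\{z_1,\dots,z_r\}.
\end{equation}

\underline{Part (i)}: the restriction of $\sum_ic_i\delta_{z_i}$ to $\cP_{\ell^*}$ depends polynomially on $rk_{\ell^*}<M_{\ell^*}$ real parameters. So the projection of $\Gamma_r$ to $\cP_{\ell^*}^*$ has measure zero, and so has $\Gamma_r$. \\

\underline{Part (ii)}: let $r=\lfloor R\rfloor+k_{L(R)}-1$. Take $c_i=1$ and $z_i=g_i(0)$ with $\mathbf g$ generic. By Case 1 of Lemma \ref{lem3} and (\ref{eq:terr}), $\mathrm dF_r$ is onto at this point, so $\Gamma_r$ has nonempty interior. The other inequalities follow from (i) and (\ref{eq:k}). \\

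\underline{Part (iii)}: we use the following result of \citet[Theorem 1.5]{mm}; see also \citet[Theorem 3.6]{bc}.
\begin{quote}
Let $\mathcal X\subset\mathbb C^M$ be an irreducible closed cone of dimension $k$ that spans $\mathbb C^M$. Suppose that the map sending a smooth point of $\mathbb P(\mathcal X)$ to its tangent space is generically finite, and that the closure of the set of sums of $r+1$ points of $\mathcal X$ has dimension $(r+1)k$. Then a general sum of $r$ points of $\mathcal X$ has only one such decomposition, up to order.
\end{quote}
Let $M=M_{\ell^*}$ and $k=k_{\ell^*}$. Let $\mathcal X$ be the Zariski closure of the set of forms $c\,\delta_z$ on $\cP_{\ell^*}\otimes\mathbb C$, with $c\in\mathbb C$ and $z\in\mathbb C^{k-1}$. It is an irreducible cone of dimension $k$ that spans the dual space.

We have $M=Rk$ and $r+1\le R-k+1$. Lemma \ref{lem2}(b), in Case 1 of Lemma \ref{lem3}, gives $h(r+1)=(r+1)k$. By (\ref{eq:terr}) applied in $\cP_{\ell^*}$, the sums of $r+1$ points have the required dimension.

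Suppose next that the tangent spaces at $\delta_z$ and $\delta_{z'}$ coincide. Since $2\ell^*\le D$, the polynomials $(x_j-z_j)^2$, $j\le k-1$, lie in $\cP_{\ell^*}\otimes\mathbb C$. They are singular at $z$, hence at $z'$, so $z=z'$. Thus the tangent map is generically injective, and the quoted result applies.

Uniqueness of the restricted decomposition therefore holds for all complex parameters outside a proper algebraic set. The real points of that set have measure zero. Finally, the restriction of $c_i\delta_{x(\theta_i)}$ to $\cP_{\ell^*}$, with $c_i\ne0$, determines $c_i$ and the Lyndon coordinates of degree at most $\ell^*$. These determine $\cS^{\ell^*}(\theta_i)$ by (F1).
\fin

\section{Proof of Theorem \ref{th2}}

The estimates behind (\ref{eq:R}) are classical for polynomials over finite fields \citep{odl}, and the same maximization appears in the analysis of factoring algorithms \citep{cgpt}. We prove them here because $p$ need not be a prime power. Put
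$$
\Lambda=\sqrt{D\ln D},\qquad\varphi(\ell)=\ell\ln p+\frac{\Lambda^2}{2\ell}.
$$
The minimum of $\varphi$ over $\ell>0$ is $\Lambda\sqrt{2\ln p}\sim\sqrt{2\ln s\,\ln\ln s}$, attained at $\Lambda/\sqrt{2\ln p}$. By (\ref{eq:nd}), $\ln k_\ell=\ell\ln p+O(\ln D)$. Also $p^D\le s\le2p^D$. \\

\underline{Upper bound on $R$}: for $0<z<1$, Rankin's inequality reads $M_\ell\le z^{-D}\prod_{d\le\ell}(1-z^d)^{-n_d}$. For $\sqrt D\le\ell\le D$, take $z=e^\eta/p$ with $\eta=\ell^{-1}\ln(\sqrt D/\ln D)$. Then $\eta$ is positive and tends to zero uniformly in $\ell$. Hence $\sum_dn_dz^{2d}=O(1)$, and
$$
-\sum_{d\le\ell}n_d\ln(1-z^d)\le e^{\eta\ell}\sum_{d\le\ell}\frac1d+O(1)=O(\sqrt D).
$$
Thus $\ln(s/M_\ell)\ge\eta D-O(\sqrt D)$. Uniformly in this range,
\begin{equation}\label{eq:rankin}
\ln(sk_\ell/M_\ell)\ge(1-o(1))\,\varphi(\ell).
\end{equation}
For $\ell<\sqrt D$ we use $M_\ell\le M_{\lceil\sqrt D\rceil}$. This gives $\ln(sk_\ell/M_\ell)\ge(\tfrac12-o(1))\sqrt D\ln D$, which is of larger order than $\Lambda$. \\

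\underline{Lower bound on $R$}: take $\ell=\lfloor\Lambda/\sqrt{2\ln p}\rfloor$. Let $J$ be the set of the $\lceil\ell/\ln D\rceil$ largest integers in $[1,\ell]$, and let $u=\lfloor D/\min J\rfloor$. Then $u\sim D/\ell$ and $\ln u\sim\frac12\ln D$.

Consider the sequences $(e_1,\dots,e_\tau)$ in $J$ whose partial sums are at least $D-\ell$ for the first time at step $\tau$. They satisfy $\tau\le u$. They are the possible trajectories of a stopped random walk with uniform steps in $J$, so the sum of $|J|^{-\tau}$ over these sequences is 1.

Complete each sequence by $e_{\tau+1}=D-e_1-\dots-e_\tau\in[1,\ell]$. By (\ref{eq:nd}), at least $p^D(2\ell)^{-\tau-1}$ ordered tuples of variables have these degrees. The total number of tuples is therefore at least
$$
\frac{p^D}{2\ell}\sum|J|^{-\tau}\left(\frac{|J|}{2\ell}\right)^{\tau}\ge\frac{p^D}{2\ell}\,(2\ln D)^{-u}.
$$
The product of a tuple is a monomial of $\cP_\ell$, and each monomial arises at most $(u+1)!$ times. Hence $\ln(s/M_\ell)\le(1+o(1))\,u\ln u$, and $\ln(sk_\ell/M_\ell)\le(1+o(1))\varphi(\ell)$.

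The two bounds give the formula for $R$ in (\ref{eq:R}). With (\ref{eq:rankin}), they also give $\varphi(\ell^*)\sim\min\varphi$, which implies the formula for $\ell^*$. \\

\underline{Proof of (\ref{eq:max})}: the lower bound is Theorem \ref{th1}(i). For the upper bound we construct a regular decomposition of zero \citep[cf.][]{bm}, that is, a zero of $F_r$ at which $\mathrm dF_r$ is onto.

Take $\mu$, $\ell=L(\mu)$, $t=\lfloor\mu\rfloor+k-1$ and a generic $\mathbf g\in G^t$ as in Case 2 of Lemma \ref{lem3}. Fix $\epsilon>0$, let $r=(D+2)t$, and set
$$
z_{i,e}=g_i(e\epsilon,0,\dots,0),\qquad c_{i,e}=(-1)^e\binom{D+1}{e},\qquad1\le i\le t,\quad0\le e\le D+1 .
$$
For $f\in\cP$, the function $y\mapsto f(g_i(y,0,\dots,0))$ is a polynomial of degree at most $D$. Its finite difference of order $D+1$ vanishes, so $\sum_{i,e}c_{i,e}\delta_{z_{i,e}}=0$.

The same degree bound applies to the partial derivatives of $f$. Hence, if $f$ is singular at all the $z_{i,e}$, it is singular on all the $g_i(Z)$, and $f=0$ by Lemma \ref{lem3}. By (\ref{eq:terr}), $\mathrm dF_r$ is onto at this configuration. So $\Gamma_r$ contains a neighborhood of zero. Being a cone, it equals $\RR^s$. We have proved
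\begin{equation}\label{eq:explicit}
r_{\max}\le(D+2)\left(\frac{R'}{E}+(D+1)\,k_{L(R'/E)}\right).
\end{equation}

It remains to estimate the right-hand side. If $j$ attains the maximum defining $R'$, then $R\le\Psi_j\le(D+1)^j$, so $1/j=O(\ln D/D)$ by (\ref{eq:R}). Lemma \ref{lem1} gives $R'\le R(1+1/j)=R(1+O(\ln D/D))$. Next, $2p^E\ge s_p(E)>R$, so $D-O(\Lambda)\le E\le D+1$. Finally, $k_{L(R'/E)}=s^{o(1)}$ by (\ref{eq:k}) and (\ref{eq:R}). Inserting these bounds in (\ref{eq:explicit}) yields $r_{\max}\le R(1+O(\Lambda/D))$.
\fin

\section{Proof of Theorem \ref{th3}}

Put $m=\lfloor D/2\rfloor$. A convex combination of truncated signatures is a form $f\mapsto\int f\,\mathrm d\nu$ on $\cP$, where $\nu$ is a finitely supported probability measure on $\RR^q$. Every monomial of $\cP$ outside $\cP_m$ can be written in exactly one way as
\begin{equation}\label{eq:big}
x_jf,\qquad d_j>m,\qquad\deg f\le D-d_j\le m .
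\end{equation}
Using (\ref{eq:nd}) and $s_p(D-d)=sp^{-d}(1+O(p^{d-D}))$, we deduce that
\begin{equation}\label{eq:ln2}
M_m=s-\sum_{m<d\le D}n_d\,s_p(D-d)=\big(1-\ln2+O(1/D)\big)s .
\end{equation}

\underline{Upper bound}: fix $\nu$. For $d_j>m$, let $y_j$ be a polynomial of degree at most $D-d_j$ that represents the orthogonal projection of $x_j$ in $L^2(\nu)$ on the polynomials of degree at most $D-d_j$. Let $T:\RR^q\to\RR^q$ keep the coordinates of degree at most $m$ and replace every other coordinate $x_j$ by $y_j(x)$.

Composition with $T$ fixes $\cP_m$ and sends the monomial (\ref{eq:big}) to $y_jf$. This polynomial lies in $\cP_m$, because both of its factors have degree at most $m$. By the definition of $y_j$, it has the same $\nu$-integral as $x_jf$. Thus, for every $f\in\cP$,
$$
f\circ T\in\cP_m\qquad\text{and}\qquad\int f\circ T\,\mathrm d\nu=\int f\,\mathrm d\nu .
$$
Since $\cP_m$ contains the constants, Carath\'eodory's theorem gives a probability measure $\nu'$ with at most $M_m$ atoms that agrees with $\nu$ on $\cP_m$. The image of $\nu'$ under $T$ then agrees with $\nu$ on all of $\cP$. By (F2), its atoms are the Lyndon coordinates of curves. Hence $r_+\le M_m$. \\

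\underline{Lower bound}: we use a nonnegative polynomial with finitely many zeros, as in \cite{rs} and \cite{dk}. A product grid is not enough here. A sum of squares of univariate polynomials of degree at most $D/2$ can confine a variable of degree above $D/4$ only to a single value. We therefore encode such variables as products of two variables of lower degree.

Let $D$ be large, $b=\lfloor D/4\rfloor$ and $\ell=2b-\lceil5\log_pD\rceil$, so that $b<\ell\le m$. Split the variables with degree in $(b,\ell]$ into classes $A_1,\dots,A_D$, each containing at most $\lceil n_d/D\rceil\le2p^d/(dD)$ variables of each degree $d$. Choose disjoint sets $B_1,\dots,B_D$, each made of $\lfloor n_b/D\rfloor$ variables of degree $b$.

By (\ref{eq:nd}), $n_b/D\ge2p^b/D^2$. Hence, for large $D$,
$$
|A_i|\le2p^\ell\le\frac{2p^{2b}}{D^5}\le\binom{|B_i|}{2}.
$$
We can thus assign to each $x_j\in A_i$ a product $\pi_j$ of two distinct variables of $B_i$, with different products for different $j$. For $d_j\le b$, let $e_j=\lfloor D/(2d_j)\rfloor\ge2$. The polynomial
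$$
Q=\sum_{d_j\le b}\ \prod_{e=0}^{e_j-1}(x_j-e)^2+\sum_{b<d_j\le\ell}(x_j-\pi_j)^2
$$
is nonnegative and belongs to $\cP_\ell$. Its zero set $\mathcal Z\subset\RR^{k_\ell-1}$ is finite, being the graph of a map defined on the grid $\prod_{d_j\le b}\{0,\dots,e_j-1\}$.

Let $n$ be the dimension of the span of the forms $\delta_z\in\cP_\ell^*$, $z\in\mathcal Z$. We claim that $r_+\ge n$. The positive combinations of these forms have nonempty interior in their span. One of them therefore avoids the finitely many subspaces spanned by fewer than $n$ of the $\delta_z$. Normalize it to a probability measure $\nu$ on $\mathcal Z$, and lift $\nu$ to $\RR^q$ by appending zero coordinates. Any probability measure that agrees with $\nu$ on $\cP$ gives $Q$ the integral zero. Its atoms then project into $\mathcal Z$, so it has at least $n$ atoms. This proves the claim.

To bound $n$ from below, call a monomial of $\cP_\ell$ \emph{good} if it is divisible by none of the following:
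\begin{itemize}
\item[(a)] a variable of degree $b$;
\item[(b)] a power $x_j^{e_j}$ with $d_j<b$;
\item[(c)] a product of two variables, possibly equal, from the same class $A_i$.
\end{itemize}
In a good monomial, replace each $x_j$ with $d_j>b$ by $\pi_j$. This does not change its values on $\mathcal Z$. The result is a monomial in the grid variables in which each $x_j$ has exponent less than $e_j$. It determines the original monomial, because its part in the variables of $B_i$ is either 1 or a single $\pi_j$. Distinct monomials with such exponents are linearly independent as functions on the grid. Hence $n$ is at least the number of good monomials.

We count the excluded monomials with (\ref{eq:div}). Condition (a) excludes at most $sn_bp^{-b}\le s/b$ of them. For (b), the inequality $e_j\ge2$ gives $e_jd_j\ge\frac23(e_j+1)d_j>D/3$, so at most $sk_bp^{-D/3}\le2sp^{-D/12}$ are excluded. Condition (c) excludes at most
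$$
s\sum_{i=1}^D\Big(\sum_{x_j\in A_i}p^{-d_j}\Big)^2\le sD\Big(\sum_{b<d\le2b}\frac{2}{dD}\Big)^2\le\frac{4s}{D}.
$$
Finally, $M_m-M_\ell\le s\sum_{\ell<d\le m}1/d=O(s\ln D/D)$. Therefore $r_+\ge M_m-O(s\ln D/D)$, and (\ref{eq:ln2}) completes the proof.
\fin

\section{Proof of Remark \ref{rem:time}}\label{app:time}

For a time-augmented curve, the Lyndon coordinate $x_p$ of the time letter equals 1. We first show that the other coordinates fill a set containing a nonempty open subset $\Omega$ of $\RR^{q-1}$.

The Lyndon coordinates of a curve with $n$ linear pieces are polynomial in its $n$ increments. By (F2), this polynomial map has an image of positive measure for some $n$. By Sard's theorem it is a submersion at some point, hence on a dense open set. In particular, it is a submersion at a curve whose increments all have a positive last coordinate. After a dilation we may assume that $x_p=1$ for this curve. Nearby curves with $x_p=1$ can be reparametrized by their last coordinate without changing their signature. This provides $\Omega$.

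The span of the time-augmented signatures is therefore the dual of the polynomials of degree at most $D$ in the variables other than $x_p$. There are $s_p(d)-s_p(d-1)=p^d$ monomials of degree at most $d$ in these variables. After the stated replacements, (\ref{eq:nd}), (\ref{eq:div}) and (\ref{eq:k}) still hold, and $s_p(e-1)/e$ is still nondecreasing. The lemmas and the estimates of $R$ are thus unchanged.

In the proofs of Theorem \ref{th1}(ii) and of (\ref{eq:max}), we choose the generic $g_i$ with $g_i(0)\in\Omega$ and take $\epsilon$ small. All points used then lie in $\Omega$, which replaces (F2). Parts (i) and (iii) of Theorem \ref{th1} remain true when the parameters are restricted to a subset.
\fin

\end{document}
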